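\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\tcal}{\hat\tau_{\mathrm{cal}}}
\newcommand{\tsdim}{\hat\tau_{\mathrm{sdim}}}
\newcommand{\tod}{\overset{d}{\to}}

\title{\bf Calibration under Covariate-Adaptive Randomization:\\
A Short Proof by Projection and Swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration weights let the analyst of a stratified experiment combine many outcome
predictions in one estimate of the average treatment effect. Ma, Wu and Zhang (2026)
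showed that, under covariate-adaptive randomization, this estimate is asymptotically
normal, has an estimable variance, and is efficient when the predictions are rich enough.
We give a short, self-contained proof of their theorem under the same assumptions. The
weights are the residual of an orthogonal projection, so the Cauchy--Schwarz inequality
controls the cost of computing them. No limit is needed for a Gram matrix, its
pseudo-inverse or a regression coefficient. The dependence among assignments is removed by
one inequality between characteristic functions, which compares the design with
independent coin tosses. No conditional or joint limit theorem is needed. The argument
shows exactly how the variance estimator must be centred. It also covers growing numbers
of strata and predictions, where it gives asymptotic normality without one of the original
growth conditions.
\end{abstract}

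\section{Introduction}

Covariate-adaptive randomization (CAR) keeps the treated fraction of each stratum near a
target, usually by making the assignments dependent. Covariates that were not used to form
the strata are left to the analysis. \citet{MWZ} proposed to collect any available outcome
predictions in a proxy vector, and to reweight the sample until that vector is balanced in
every stratum. Their main result, Theorem~1, gives the limit law of the resulting
estimator, a variance estimator and a condition for semiparametric efficiency. The proxy
may be fitted on the same data. Its limit may change with the sample size and may have a
singular covariance matrix. The treated fractions may converge arbitrarily slowly.

Limit theorems under CAR are commonly proved in one of two ways. \citet{BCS18,BCS19} sort
the units by stratum and arm and couple the data with partial sums of independent
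variables, and \citet{Rafi} follows this route. \citet{YYS} condition on the strata and the
assignments and apply a central limit theorem to the conditional law. This second route is
also taken by \citet{Bannick} and, recently, in \citet[Lemma~D.7]{MAIC}. Either way, the
statistic is split into a within-stratum and a between-stratum part, whose limits must be
found and then joined. The regression adjustments of \citet{YYS} and \citet{Bannick} assume
a positive definite covariance matrix. Without that assumption one meets the discontinuity
of the Moore--Penrose inverse, as \citet{CF} point out for completely randomized experiments.

The proof of \citet{MWZ} takes the second route. It derives the weights by convex duality,
finds the limits of a sample Gram matrix and a sample covariance vector, and uses the
perturbation theory of \citet{Stewart} to pass to the pseudo-inverse. It also relies on six
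auxiliary lemmas. Among them are a conditional law of large numbers based on Burkholder's
inequality, a conditional Lindeberg theorem, and two lemmas that join the normal limits.
We show that these steps can be avoided. Our contributions are the following.

\begin{itemize}
\item \textbf{Projection in place of coefficient estimation.} Calibration costs a single
inner product of two projected vectors, and it suffices to bound their lengths. The
within-stratum part of the variance estimator is the squared length of a residual, so the
same bounds give its limit. Singular matrices need no separate treatment.

\item \textbf{Swapping in place of conditional limit theory.} The characteristic function
of a sum over units depends on the design only through the number treated in each stratum.
Changing these numbers to those produced by independent coin tosses takes $o(n)$ swaps,
and each swap costs $O(1/n)$. This gives our only lemma. The statistic is never split, and
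the only limit theorems quoted in the proofs are those of Lyapunov and L\'evy.

\item \textbf{The same argument in growing dimension.} Keeping track of the two lengths
proves Theorem~3 of \citet{MWZ} as well, without matrix concentration inequalities.
\end{itemize}

Several ingredients are borrowed. Using the constraints to subtract a population regression
fit is classical in calibration theory \citep{DS}, and it appears in matrix form in the
proof of Theorem~3 of \citet{MWZ}. The design-dependent coefficient in our last proof is
also theirs. The view of optimal adjustment as an $L^2$ projection is that of \citet{RRZ}
and \citet{Tsiatis}. Replacing summands one at a time goes back to \citet{Lindeberg}, and
the insensitivity of a normal limit to $o(n)$ changes in a random sample size to
\citet{Anscombe}. Finally, it is known that suitably centred statistics have the same limit
under all the usual CAR designs \citep{BCS19,YYS,Bannick,MAIC}. What we add is a direct proof of that
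fact and a shorter path from it to the theorem.

Section~\ref{sec:frame} defines the estimator, Section~\ref{sec:asym} states the theorem,
and Section~\ref{sec:ext} states the extension. The lemma is proved in
Appendix~\ref{app:lemma} and the theorems in Appendix~\ref{app:proofs}. We use the quadratic
discrepancy throughout, as do Theorems~1--3 of \citet{MWZ}. Their Theorem~4, on other
discrepancies, is not treated here.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, and $\|M\|$ and $M^+$ for the
operator norm and Moore--Penrose inverse of a matrix. For arrays indexed by the units,
$\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|v\|_n^2=n^{-1}\sum_i|v_i|^2$, and $\one$ is
the array of ones. The indicator function is $I(\cdot)$. Positive constants $c$ and $C$
depend on neither $n$ nor the stratum, and $C$ may change from line to line.

\section{The calibration framework}\label{sec:frame}

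\subsection{Preliminaries}

Unit $i\in\{1,\dots,n\}$ carries $W_i=(Y_i(1),Y_i(0),X_i)$, which consists of two potential
outcomes and a covariate vector. One coordinate of $X_i$ is the stratum
$B_i\in\{1,\dots,K\}$. The unit receives treatment $A_i\in\{0,1\}$, and $Y_i=Y_i(A_i)$ is
observed. Let $W=(Y(1),Y(0),X)$ be a generic unit, with stratum $B$ and $p_k=P(B=k)>0$.
The estimand is $\tau=\E[Y(1)-Y(0)]$.

Stratum $[k]=\{i:B_i=k\}$ has $n_k$ units, of which $n_{ak}$ are in arm $a$. Put
$\hat p_k=n_k/n$ and $\hat\pi_k=n_{1k}/n_k$, with $0/0=0$, and let $\pi_k$ be the target for
$\hat\pi_k$. For an array $v$, its mean over stratum $k$ is $\bar v_k$, and its mean over
arm $a$ of that stratum is $\bar v_{ak}$. The stratified difference in means is
$\tsdim=\sum_k\hat p_k\hat\tau_k$, where $\hat\tau_k=\bar Y_{1k}-\bar Y_{0k}$.

\subsection{The calibration estimator and its variance estimator}

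The proxy is an $\R^d$-valued function $\xi_n$ of the covariates, which may be random.
Write $\xi_{ni}=\xi_n(X_i)$, with stratum means $\bar\xi_k$, and set
\[
\hat x_i=\xi_{ni}-\bar\xi_{B_i},\qquad
\hat y_i=Y_i-\bar Y_{A_iB_i},\qquad
\hat G_i=\frac{A_i}{\hat\pi_{B_i}}-\frac{1-A_i}{1-\hat\pi_{B_i}}
=\frac{A_i-\hat\pi_{B_i}}{\hat\pi_{B_i}(1-\hat\pi_{B_i})}.
\]
With $r_i=\hat G_i\hat y_i$ and $Z_i=(A_i-\hat\pi_{B_i})\hat x_i$, the estimator of
\citet{MWZ} is
\begin{equation}\label{eq:est}
\tcal=\tsdim+\langle\hat w,r\rangle,
\end{equation}
where $\hat w\in\R^n$ minimizes $\sum_i(w_i-1)^2/2$ subject to $\sum_{i\in[k]}w_iZ_i=0$ for
every $k$.

Let $\hat\Sigma_k=n^{-1}\sum_{i\in[k]}Z_iZ_i^\top$ and
$m_k(v)=n^{-1}\sum_{i\in[k]}v_iZ_i$. Their variance estimator is
$\hat V_n=\hat\varsigma_H^2+\hat\varsigma_Y^2-\hat\varsigma_{Y|\xi}^2$, whose components
read, in the present notation,
\begin{gather*}
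\hat\varsigma_H^2=\sum_k\kappa_k\hat p_k(\hat\tau_k-\check\tau)^2,\qquad
\hat\varsigma_Y^2=\sum_k\frac{\kappa_k}{n}\sum_{i\in[k]}r_i^2,\\
\hat\varsigma_{Y|\xi}^2=\sum_k\kappa_k\,m_k(r)^\top\hat\Sigma_k^+m_k(r).
\end{gather*}
The centre $\check\tau$ is an overall difference in means, which we discuss after
Theorem~\ref{thm:main}. The factor $\kappa_k=n_k/(n_k-\hat\rho_k-1)$ corrects for degrees of
freedom. Here $\hat\rho_k$ estimates the rank $\rho_k$ of
$\E[\xi_n^*(X)\xi_n^*(X)^\top\mid B=k]$, where $\xi_n^*$ is the limit of the proxy introduced
below, with a relative error that is $o_P(1)$ uniformly in $k$. We use only that
$0\le\hat\rho_k\le2\rho_k$ for all $k$ with probability tending to one.

\section{Asymptotic properties}\label{sec:asym}

The proxy is compared with a non-random function $\xi_n^*$, and
$\eta_i=\xi_n(X_i)-\xi_n^*(X_i)$ denotes the error. Let $\mu_{ak}=\E[Y(a)\mid B=k]$ and
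$\tau_k=\mu_{1k}-\mu_{0k}$. Suppressing the dependence on $n$, define
\begin{gather*}
x=\xi_n^*(X)-\E[\xi_n^*(X)\mid B],\qquad y(a)=Y(a)-\mu_{aB},\qquad
S_k=\E[xx^\top\mid B=k],\\
\gamma_{ak}=\E[x\,y(a)\mid B=k],\qquad
\gamma_k=(1-\pi_k)\gamma_{1k}+\pi_k\gamma_{0k}.
\end{gather*}
The asymptotic variance is $V_n=\varsigma_H^2+\varsigma_Y^2-\varsigma_{Y|\xi}^2$, where
\[
\varsigma_H^2=\Var(\tau_B),\qquad
\varsigma_Y^2=\E\Big[\frac{y(1)^2}{\pi_B}+\frac{y(0)^2}{1-\pi_B}\Big],\qquad
\varsigma_{Y|\xi}^2=\sum_k\frac{p_k\,\gamma_k^\top S_k^+\gamma_k}{\pi_k(1-\pi_k)}.
\]
The three assumptions below restate Assumptions~1--3 of \citet{MWZ}.

\begin{assumption}\label{as:iid}
The $W_i$ are independent copies of $W$. For some $\epsilon\in(0,1]$ and all $a$ and $k$,
$\E[|Y(a)|^{2+\epsilon}\mid B=k]\le C$.
\end{assumption}

\begin{assumption}\label{as:design}
Given $(B_1,\dots,B_n)$, the vector $(A_1,\dots,A_n)$ is independent of $(W_1,\dots,W_n)$.
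The targets satisfy $c\le\pi_k\le1-c$ and $\delta_n:=\max_k|\hat\pi_k-\pi_k|=o_P(1)$.
Also, $P(\min_kn_k\ge d+2)\to1$.
\end{assumption}

\begin{assumption}\label{as:proxy}
The integers $d$ and $K$ and the law of $W$ do not depend on $n$, and for every $k$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E|\xi_n^*(X)|^{2+\epsilon}\le C$;
\item the nonzero eigenvalues of $S_k$ are at least $c$;
\item $\bar\eta_{1k}-\bar\eta_{0k}=o_P(n^{-1/2})$ and
$n_k^{-1}\sum_{i\in[k]}|\eta_i|^2=o_P(1)$;
\item $\liminf_n(\varsigma_Y^2-\varsigma_{Y|\xi}^2)>0$;
\item $\|\hat\Sigma_k^+\|=O_P(1)$.
\end{enumerate}
\end{assumption}

Neither $\xi_n^*$ nor $V_n$ is required to converge, and $S_k$ may be singular. For the
efficiency statement, let $h_a=\E[Y(a)\mid X]$, $\tilde h_a=h_a-\mu_{aB}$ and
$h_\pi=(1-\pi_B)\tilde h_1+\pi_B\tilde h_0$, and put
$\varsigma_{Y|h}^2=\E[h_\pi^2/\{\pi_B(1-\pi_B)\}]$. The semiparametric efficiency bound of
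\citet[Theorem~3.1]{Rafi} is
\[
V^*=\E\Big[\frac{\Var(Y(1)\mid X)}{\pi_B}+\frac{\Var(Y(0)\mid X)}{1-\pi_B}
+(h_1-h_0-\tau)^2\Big].
\]
Only this formula is taken from that paper.

\begin{thm}[Ma, Wu and Zhang]\label{thm:main}
Let Assumptions~\ref{as:iid}--\ref{as:proxy} hold.
\begin{enumerate}[label=(\roman*)]
\item $\sqrt n(\tcal-\tau)/\sqrt{V_n}\tod N(0,1)$.
\item $\hat V_n=V_n+o_P(1)$ if $\check\tau$ is $\tsdim$ or any other consistent estimator of
$\tau$. More precisely, $\hat V_n=V_n+(\check\tau-\tau)^2+o_P(1)$ for every
$\check\tau=O_P(1)$.
\item If non-random $\alpha_1,\dots,\alpha_K\in\R^d$ satisfy
\[
\sqrt{\frac{1-\pi_B}{\pi_B}}\,\tilde h_1+\sqrt{\frac{\pi_B}{1-\pi_B}}\,\tilde h_0
=\alpha_B^\top x\quad\text{almost surely},
\]
then the variance in (i) is $V_n=\varsigma_H^2+\varsigma_Y^2-\varsigma_{Y|h}^2=V^*$.
\end{enumerate}
\end{thm}

The second sentence of (ii) settles an ambiguity. \citet{MWZ} write the centre as
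$\bar Y_1-\bar Y_0$ without defining these means. If they are the stratum-weighted means
$\sum_k\hat p_k\bar Y_{ak}$, then $\check\tau=\tsdim$, and (ii) contains their assertion.
If they are the pooled means of the two arms, then (ii) shows that the assertion holds
exactly when the pooled difference is consistent. This is so when all $\pi_k$ are equal, but
not in general. For example, take two equally likely strata with $\pi_1=1/4$ and
$\pi_2=3/4$, and assign by independent coin tosses. Let $Y(1)=Y(0)=I(B=2)+N$, $X=(B,N')$ and
$\xi_n(X)=\xi_n^*(X)=N'$, where $N$ and $N'$ are standard normal and $B,N,N'$ are
independent. The assumptions hold and $\tau=0$, but the pooled difference tends to
$3/4-1/4$, so that $\hat V_n-V_n$ tends to $1/4$.

The proof exhibits $V_n-\varsigma_H^2$ as the minimum of a least-squares problem. The
no-harm property follows at once.

\begin{thm}[Ma, Wu and Zhang]\label{thm:harm}
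Let $\Lambda$ be a fixed matrix with $d$ columns. Suppose that
Assumptions~\ref{as:iid}--\ref{as:proxy} hold for the pair $(\xi_n,\xi_n^*)$ and for the
pair $(\Lambda\xi_n,\Lambda\xi_n^*)$. Then both estimators obey Theorem~\ref{thm:main}(i),
and the variance $V_n$ for $\xi_n$ is at most that for $\Lambda\xi_n$.
\end{thm}

\section{Extension to many strata and many predictions}\label{sec:ext}

We now let $d$, $K$ and the law of $W$ depend on $n$. Put $s_n=\max(1,\max_k\rho_k)$ and
$\zeta_n=\sup|\xi_n^*(\cdot)|$.

\begin{assumption}\label{as:grow}
The following conditions hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $K^2s_n^2/n\to0$ and $K^2\zeta_n^2s_n/n\to0$;
\item the nonzero eigenvalues of every $S_k$ lie in $[c,C]$;
\item $\max_k|\bar\eta_{1k}-\bar\eta_{0k}|=o_P(n^{-1/2})$ and
$\Delta_n:=\max_kn_k^{-1}\sum_{i\in[k]}|\eta_i|^2=O_P(n^{-1/2})$;
\item $\liminf_n(\varsigma_Y^2-\varsigma_{Y|\xi}^2)>0$;
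\item $\max_k\hat p_k\|\hat\Sigma_k^+\|=O_P(1)$.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm:grow}
Under Assumptions~\ref{as:iid}, \ref{as:design} and \ref{as:grow}, parts (i) and (iii) of
Theorem~\ref{thm:main} remain true. So does part (ii) if, in addition,
$s_n/\min_kn_k=o_P(1)$.
\end{thm}

This contains Theorem~3 of \citet{MWZ}, with their rank bound understood to be at least one.
Their Assumption~4 implies ours and further requires
\[
\max\{\zeta_n^2\log(2Kd),\,s_n\log^2(2Kd)\}\big/\big(n\min_kp_k\big)\to0 .
\]
Asymptotic normality therefore holds without this condition. The condition does imply our
extra hypothesis for (ii), because Chernoff's bound gives
$P(n_k<np_k/2\text{ for some }k)\le K\exp(-n\min_kp_k/8)\to0$. As in their paper, $V^*$ is
interpreted as an efficiency bound only when $K$ is fixed.

\appendix

\section{A swapping lemma}\label{app:lemma}

Let $\Cn$ be the $\sigma$-field generated by all the $A_i$ and $B_i$. By
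Assumptions~\ref{as:iid} and \ref{as:design}, the $W_i$ are independent given $\Cn$, and
those in stratum $k$ have the law of $W$ given $B=k$.

We equip the generic unit $W$ with a \emph{coin-toss assignment} $A\in\{0,1\}$, defined by
$P(A=1\mid W)=\pi_B$. Suppose that $f=F_n(A,W)$ for a non-random function $F_n$. Then
$f_i=F_n(A_i,W_i)$ denotes its value for unit $i$ of the actual experiment. Expectations of
variables without a unit subscript always refer to the coin toss.

\begin{lem}\label{lem:swap}
Let Assumptions~\ref{as:iid} and \ref{as:design} hold with $K=o(n)$, and let $f=F_n(A,W)$ be
real-valued.
\begin{enumerate}[label=(\roman*)]
\item If $\E[|f|\mid A,B]\le C$ and $\E|f|^{1+\epsilon/2}=o(n^{\epsilon/2})$, then
$n^{-1}\sum_if_i=\E f+o_P(1)$.
\item Suppose that $\E f=0$, $\E f^2=1$ and $\E[f\mid A,B]=\E[f\mid B]$. If
$\E[f^2\mid A,B]\le C$ and $\E|f|^{2+\epsilon}=o(n^{\epsilon/2})$, then
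$n^{-1/2}\sum_if_i\tod N(0,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Give the same units second assignments $A_i^\circ=I(U_i\le\pi_{B_i})$, where the $U_i$ are
fresh independent uniform variables on $[0,1]$. The pairs $(A_i^\circ,W_i)$ are independent
copies of $(A,W)$, and for them both claims are classical. Indeed, (ii) is Lyapunov's
theorem. For (i), put $q=1+\epsilon/2$. Since $|\exp(\ii z)-1-\ii z|\le2|z|^q$ for real $z$,
the characteristic function of $(f-\E f)/n$ is $1+o(1/n)$ at each point, so its $n$th power
tends to $1$. By L\'evy's continuity theorem, it remains to show that passing from
$A_i^\circ$ to $A_i$ changes the characteristic function of each normalized sum by $o(1)$.

For a real function $g$, put $\phi_{ak}=\E[\exp\{\ii g(a,W)\}\mid B=k]$. Then
\[
\E\Big[\exp\Big\{\ii\sum_ig(A_i,W_i)\Big\}\Bigm|\Cn\Big]
=\prod_k\phi_{1k}^{\,n_{1k}}\phi_{0k}^{\,n_k-n_{1k}} .
\]
Conditioning on the strata and the second assignments gives the same formula for
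$\sum_ig(A_i^\circ,W_i)$, with the count $n_{1k}^\circ=\sum_{i\in[k]}A_i^\circ$ in place of
$n_{1k}$. One product becomes the other after $|n_{1k}-n_{1k}^\circ|$ factors are swapped in
each stratum $k$. All factors have modulus at most one, so a swap moves the product by at
most $|\phi_{1k}-\phi_{0k}|$. Hence
\begin{equation}\label{eq:swap}
\Big|\E\,\mathrm{e}^{\ii\sum_ig(A_i,W_i)}-\E\,\mathrm{e}^{\ii\sum_ig(A_i^\circ,W_i)}\Big|
\le\max_k|\phi_{1k}-\phi_{0k}|\cdot\E\sum_k|n_{1k}-n_{1k}^\circ| .
\end{equation}

Compare both counts with $n_k\pi_k$. Given the strata, $n_{1k}^\circ$ is binomial with this
mean and with variance at most $n_k$. The last factor in \eqref{eq:swap} is therefore at most
\[
n\,\E\delta_n+\E\sum_k\sqrt{n_k}\le n\,\E\delta_n+\sqrt{Kn}=o(n),
\]
because $\delta_n\le1$ and $\delta_n=o_P(1)$. The other factor is $O(1/n)$ for each fixed
$t\in\R$. In (i), take $g=tF_n/n$; both $\phi_{1k}$ and $\phi_{0k}$ are within $C|t|/n$ of
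$1$. In (ii), take $g=tF_n/\sqrt n$; both are within $Ct^2/n$ of the same number
$1+\ii t\,\E[f\mid B=k]/\sqrt n$.
\end{proof}

\section{Proofs of the theorems}\label{app:proofs}

\subsection{Notation and the population projection}

Define
\begin{gather*}
b_k=S_k^+\gamma_k,\qquad G=\frac{A-\pi_B}{\pi_B(1-\pi_B)},\qquad y=y(A),\\
u=y-b_B^\top x,\qquad e=Gu,\qquad \psi=\tau_B-\tau+e .
\end{gather*}
If $S_k\beta=0$, then $\beta^\top x=0$ almost surely on $\{B=k\}$, and so
$\beta^\top\gamma_{ak}=0$. Thus $\gamma_{1k}$ and $\gamma_{0k}$ lie in the range of $S_k$,
and $S_kb_k=\gamma_k$. Averaging over the coin toss gives $\E[(A-\pi_B)G\mid W]=1$ and
$\E[(A-\pi_B)Gy\mid W]=(1-\pi_B)y(1)+\pi_By(0)$. Therefore
\begin{equation}\label{eq:orth}
\E[(A-\pi_k)\,x\,e\mid B=k]=\gamma_k-S_kb_k=0 .
\end{equation}
In other words, $e$ is the residual of the $L^2$ projection of $Gy$ on the variables
$G\beta_B^\top x$, where $\beta_1,\dots,\beta_K\in\R^d$. We have $\E(Gy)^2=\varsigma_Y^2$,
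$\E(Gb_B^\top x)^2=\varsigma_{Y|\xi}^2$ and $\E[e\mid A,B]=0$. Pythagoras' theorem now gives
\begin{equation}\label{eq:pyth}
\E e^2=\min_{\beta_1,\dots,\beta_K}\E\{G(y-\beta_B^\top x)\}^2
=\varsigma_Y^2-\varsigma_{Y|\xi}^2,\qquad \E\psi^2=V_n .
\end{equation}

We work on the event that $c/2\le\hat\pi_k\le1-c/2$ for all $k$. It belongs to $\Cn$, its
probability tends to one, and on it no arm of any stratum is empty. Given $\Cn$, the pairs
$(x_i,y_i)$ are independent and centred. Hence
\begin{equation}\label{eq:means}
\E[\bar y_{ak}^2\mid\Cn]\le\frac C{n_k},\qquad
\E[\bar x_{ak}\bar x_{ak}^\top\mid\Cn]=\frac{S_k}{n_{ak}},\qquad
\E[\bar x_k\bar x_k^\top\mid\Cn]=\frac{S_k}{n_k}.
\end{equation}
We turn such moment bounds into bounds in probability by Markov's inequality, without further
comment. Directly from the definitions,
\begin{equation}\label{eq:hats}
\hat y_i-y_i=-\bar y_{A_iB_i},\qquad
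\hat x_i-x_i=(\eta_i-\bar\eta_{B_i})-\bar x_{B_i}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

By Assumptions~\ref{as:iid}, \ref{as:design} and \ref{as:proxy}(a,b), the $b_k$ are bounded.
So are the moments of order $2+\epsilon$ of $|x|$, $y$, $u$, $e$ and $\psi$, conditionally on
$(A,B)$, because each $p_k$ is a fixed positive number. These bounds supply the moment
conditions each time Lemma~\ref{lem:swap} is used.

\medskip\noindent\textbf{An exact identity.}
Let $\Pi$ be the orthogonal projection of $\R^n$ onto
\[
L=\{(\beta_{B_i}^\top Z_i)_{i\le n}:\beta_1,\dots,\beta_K\in\R^d\}.
\]
The weight vector is the point of $L^\perp$ nearest to $\one$, so $\hat w=\one-\Pi\one$. Put
\[
\hat e_i=\hat G_i(\hat y_i-b_{B_i}^\top\hat x_i).
\]
Within a stratum, $\hat G_i\hat x_i$ is a constant multiple of $Z_i$. Hence $r-\hat e\in L$
and
\[
\langle\hat w,r\rangle=\langle\hat w,\hat e\rangle
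=\langle\one,\hat e\rangle-\langle\Pi\one,\Pi\hat e\rangle .
\]
For every array $v$ we have $\langle\hat G,v\rangle=\sum_k\hat p_k(\bar v_{1k}-\bar v_{0k})$.
In particular, $\langle\hat G,\hat y\rangle=0$ and $\langle\hat G,Y\rangle=\tsdim$. So
$\tsdim+\langle\one,\hat e\rangle$ equals $\langle\hat G,v\rangle$ for
$v_i=Y_i-b_{B_i}^\top\hat x_i$. By \eqref{eq:hats}, $v_i$ is
$\mu_{A_iB_i}+u_i-b_{B_i}^\top\eta_i$ plus a term that is constant within strata, and that
term contributes nothing. Thus \eqref{eq:est} becomes
\begin{equation}\label{eq:id}
\tcal-\tau=\frac1n\sum_i(\tau_{B_i}-\tau+\hat G_iu_i)
-\sum_k\hat p_kb_k^\top(\bar\eta_{1k}-\bar\eta_{0k})
-\langle\Pi\one,\Pi\hat e\rangle .
\end{equation}

\medskip\noindent\textbf{Three lengths.}
We claim that
\begin{equation}\label{eq:three}
\|\hat e-e\|_n=o_P(1),\qquad\|\Pi\one\|_n=O_P(n^{-1/2}),\qquad\|\Pi\hat e\|_n=o_P(1).
\end{equation}
Since $\hat p_k\to p_k>0$ in probability, the means in \eqref{eq:means} are $O_P(n^{-1/2})$.
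Centring within strata does not increase $\|\eta\|_n$, which is $o_P(1)$ by
Assumption~\ref{as:proxy}(c). So \eqref{eq:hats} shows that $\|\hat y-y\|_n$ and
$\|\hat x-x\|_n$ are $o_P(1)$. Also $\max_i|\hat G_i-G_i|\le C\delta_n=o_P(1)$, while
$\|x\|_n$ and $\|y\|_n$ are $O_P(1)$. The first claim follows.

The projection acts on each stratum separately, and the least-squares formula gives
\begin{equation}\label{eq:ls}
\frac1n\sum_{i\in[k]}(\Pi v)_i^2=m_k(v)^\top\hat\Sigma_k^+m_k(v).
\end{equation}
By Assumption~\ref{as:proxy}(e), it is enough to bound $m_k(\one)$ and $m_k(\hat e)$. By
\eqref{eq:means} and Assumption~\ref{as:proxy}(c),
\begin{equation}\label{eq:m1}
m_k(\one)=\hat p_k\hat\pi_k(1-\hat\pi_k)
(\bar x_{1k}-\bar x_{0k}+\bar\eta_{1k}-\bar\eta_{0k})
\end{equation}
is $O_P(n^{-1/2})$. In $m_k(\hat e)$, the Cauchy--Schwarz inequality and the approximations
just proved let us remove the hats:
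\[
m_k(\hat e)=\frac1n\sum_{i\in[k]}(A_i-\hat\pi_k)\hat x_i\hat e_i
=\frac1n\sum_{i\in[k]}(A_i-\pi_k)x_ie_i+o_P(1).
\]
The last average is $o_P(1)$ by \eqref{eq:orth} and Lemma~\ref{lem:swap}(i), applied to each
coordinate of $I(B=k)(A-\pi_k)xe$. This proves \eqref{eq:three}.

\medskip\noindent\textbf{Asymptotic normality.}
The second term of \eqref{eq:id} is $o_P(n^{-1/2})$ by Assumption~\ref{as:proxy}(c). So is
the third, by \eqref{eq:three} and the Cauchy--Schwarz inequality. In the first term we may
replace $\hat G_i$ by $G_i$, since $n^{-1/2}\sum_i(\hat G_i-G_i)u_i$ has mean zero and
variance at most $C\delta_n^2$ given $\Cn$. Hence
\begin{equation}\label{eq:lin}
\sqrt n(\tcal-\tau)=n^{-1/2}\sum_i\psi_i+o_P(1).
\end{equation}
Now $\E[\psi\mid A,B]=\tau_B-\tau$ does not involve $A$ and has mean zero. Moreover,
$\E\psi^2=V_n$, and $\liminf_nV_n>0$ by Assumption~\ref{as:proxy}(d).
Lemma~\ref{lem:swap}(ii) with $f=\psi/\sqrt{V_n}$ proves (i).

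\medskip\noindent\textbf{The variance estimator.}
We have $\max_k|\kappa_k-1|=o_P(1)$, since $\rho_k\le d$ and $n_k\to\infty$ in probability.
By \eqref{eq:ls} and Pythagoras' theorem in each stratum,
\[
\hat\varsigma_Y^2-\hat\varsigma_{Y|\xi}^2
=\frac1n\sum_i\kappa_{B_i}(r-\Pi r)_i^2=\{1+o_P(1)\}\|r-\Pi r\|_n^2 .
\]
As $r-\hat e\in L$, we have $r-\Pi r=\hat e-\Pi\hat e$. By \eqref{eq:three}, this array is
within $o_P(1)$ of $e$ in the norm $\|\cdot\|_n$. Lemma~\ref{lem:swap}(i) with $f=e^2$ and
\eqref{eq:pyth} give $\|e\|_n^2=\varsigma_Y^2-\varsigma_{Y|\xi}^2+o_P(1)$. Therefore
$\hat\varsigma_Y^2-\hat\varsigma_{Y|\xi}^2=\varsigma_Y^2-\varsigma_{Y|\xi}^2+o_P(1)$.

Next, $\hat\tau_k-\tau_k=\bar y_{1k}-\bar y_{0k}$, so
$\sum_k\hat p_k(\hat\tau_k-\tau_k)^2=O_P(K/n)$ by \eqref{eq:means}. The $\tau_{B_i}$ are
bounded, independent and identically distributed. Chebyshev's inequality thus gives
$\tsdim=\tau+o_P(1)$ and, on expanding the square about $\tau$,
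\[
\hat\varsigma_H^2=\frac1n\sum_i(\tau_{B_i}-\check\tau)^2+o_P(1)
=\varsigma_H^2+(\check\tau-\tau)^2+o_P(1).
\]
This proves (ii).

\medskip\noindent\textbf{Efficiency.}
The hypothesis of (iii) says that $h_\pi=\beta_B^\top x$ with
$\beta_k=\{\pi_k(1-\pi_k)\}^{1/2}\alpha_k$. Conditioning on $X$ gives
$\gamma_k=\E[xh_\pi\mid B=k]=S_k\beta_k$. Hence $S_k(b_k-\beta_k)=0$, and so
$b_B^\top x=h_\pi$ almost surely. It follows that
$\varsigma_{Y|\xi}^2=\E(Gh_\pi)^2=\varsigma_{Y|h}^2$. For both values of $A$ we have
$G(\tilde h_A-h_\pi)=\tilde h_1-\tilde h_0$, whence
\[
\psi=G\{Y(A)-h_A\}+(h_1-h_0-\tau).
\]
The first summand has mean zero given $(A,X)$, and the second is a function of $X$. Their
second moments add up to $V^*$, so $V_n=\E\psi^2=V^*$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:harm}.}
Apply Theorem~\ref{thm:main} to each proxy. The term $\varsigma_H^2$ is the same for both.
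Replacing $x$ by $\Lambda x$ restricts the minimum in \eqref{eq:pyth} to vectors $\beta_k$ in
the range of $\Lambda^\top$, which cannot lower it. \qed

\subsection{Proof of Theorem~\ref{thm:grow}}

By Assumption~\ref{as:grow}(b) and the Cauchy--Schwarz inequality, $|\gamma_{ak}|\le C$ and
$|b_k|\le C$. Since $|x|\le2\zeta_n$, both $e$ and $\psi$ have bounded second moments given
$(A,B)$, and absolute moments of order $2+\epsilon$ at most
$C(1+\zeta_n^\epsilon)=o(n^{\epsilon/2})$. Also $K=o(n)$. Thus Lemma~\ref{lem:swap} still
applies to $e^2$ and to $\psi/\sqrt{V_n}$. What changes is that we need rates in
\eqref{eq:three}.

\medskip\noindent\textbf{A design-dependent coefficient.}
The identity \eqref{eq:id} is algebraic, and it holds for any coefficients in place of the
$b_k$. No rate is assumed for $\delta_n$, so we follow \citet{MWZ} and use
\[
b_k'=S_k^+\{(1-\hat\pi_k)\gamma_{1k}+\hat\pi_k\gamma_{0k}\}.
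\]
These vectors are bounded and $\Cn$-measurable, and $|b_k'-b_k|\le C\delta_n$. Redefine
$\hat e$ with $b_k'$ in place of $b_k$. The summand $\hat G_iu_i$ in \eqref{eq:id} then
becomes $e_i'=\hat G_i(y_i-b_{B_i}'^{\top}x_i)$. Given $\Cn$, the differences $e_i'-e_i$ are
independent and centred, with variances at most $C\delta_n^2$. Therefore
\begin{equation}\label{eq:prime}
\langle\one,e'-e\rangle=o_P(n^{-1/2}),\qquad\|e'-e\|_n=o_P(1).
\end{equation}

\medskip\noindent\textbf{The three lengths.}
By \eqref{eq:means}, \eqref{eq:hats} and $b_k'^{\top}S_kb_k'\le C$,
\begin{equation}\label{eq:rate}
\|\hat e-e'\|_n^2=O_P(K/n+n^{-1/2}).
\end{equation}
By \eqref{eq:ls} and Assumption~\ref{as:grow}(e),
$\|\Pi v\|_n^2\le O_P(1)\sum_k|m_k(v)|^2/\hat p_k$. The rank of $S_k$ is at most $s_n$, so
its trace is at most $Cs_n$. Hence \eqref{eq:means}, \eqref{eq:m1} and
Assumption~\ref{as:grow}(c) give
\[
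\|\Pi\one\|_n^2=O_P(Ks_n/n).
\]
Put $T_i=(A_i-\hat\pi_{B_i})e_i'$. By \eqref{eq:hats},
\[
m_k(e')=\frac1n\sum_{i\in[k]}T_ix_i-\frac{\bar x_k}{n}\sum_{i\in[k]}T_i
+\frac1n\sum_{i\in[k]}T_i(\eta_i-\bar\eta_k).
\]
Given $\Cn$, the pairs $(T_i,x_i)$ are independent, and each $T_i$ is centred with bounded
variance. The first term has conditional mean
$\hat p_k\{(1-\hat\pi_k)\gamma_{1k}+\hat\pi_k\gamma_{0k}-S_kb_k'\}=0$. As $|x_i|$ and
$|\bar x_k|$ are at most $2\zeta_n$, the first two terms each have conditional second moment
at most $C\zeta_n^2\hat p_k/n$. By the Cauchy--Schwarz inequality, the third has squared norm
at most $\hat p_k\Delta_nn^{-1}\sum_{i\in[k]}(e_i')^2$. Dividing by $\hat p_k$, summing over
$k$ and using $\|e'\|_n=O_P(1)$, we get $\|\Pi e'\|_n^2=O_P(K\zeta_n^2/n+n^{-1/2})$. Since
$\Pi$ is a contraction, \eqref{eq:rate} then yields
\[
\|\Pi\hat e\|_n^2=O_P\{K(1+\zeta_n^2)/n+n^{-1/2}\}=o_P(1).
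\]

\medskip\noindent\textbf{Conclusion.}
Multiplying the two rates and using Assumption~\ref{as:grow}(a), we obtain
\[
n\langle\Pi\one,\Pi\hat e\rangle^2
=O_P\Big\{\frac{K^2s_n(1+\zeta_n^2)}{n}+\frac{Ks_n}{\sqrt n}\Big\}=o_P(1).
\]
Together with \eqref{eq:prime} and Assumption~\ref{as:grow}(c), this turns \eqref{eq:id} into
\eqref{eq:lin}, and (i) follows from Lemma~\ref{lem:swap}(ii). For (ii), the extra hypothesis
gives $\max_k|\kappa_k-1|=o_P(1)$. We also have $\|\Pi\hat e\|_n=o_P(1)$ and, by
\eqref{eq:prime} and \eqref{eq:rate}, $\|\hat e-e\|_n=o_P(1)$. So the earlier proof of (ii)
applies unchanged. The proof of (iii) made no use of the sizes of $d$ and $K$. \qed

\end{document}
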